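# The Price of Certifying Identification in Offline Human-Machine Games with Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by training a machine on logs of its exchanges with a human, we revisit the turn-based game of Fu, Qi, Yang, Wang and Wang (2022). There, private information confounds the logs, and each player's last action is an invalid instrument for the next move. We ask how fast one can learn when identification is assumed only for the optimal policy pair. This raises two challenges: (i) the known moment equations are linearly dependent, so they do not settle what is identified, and (ii) the learner must discover where identification holds. For (i), we derive the exact identified set. For (ii), we determine the minimax regret up to logarithmic factors. Take binary actions, $S$ states, $H$ rounds, coverage coefficient $C$ and $n$ trajectories. The regret is $\sqrt{H^3CS/n}$ if every state is identified. It is $\sqrt{H^3CS/n}+H^2CS^{5/3}/n$ if only the states visited by an optimal pair are identified. It is $\sqrt{H^3CS^2/n}$ if an optimal pair's value is only known to equal its sharp lower bound. With $K$ actions, the exponent $5/3$ becomes $2-1/(K^2-K+1)$. As a consequence, smooth action-value functions and an identified optimal pair do not yield any uniform rate of convergence.

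## 1. Introduction

Machines that work with people, such as chatbots and trading assistants, are often improved from recorded interactions. The record omits part of what the machine knew when it acted. An action that looks successful may therefore owe its success to the circumstances in which it was chosen.

Offline reinforcement learning (RL) has a standard remedy for a different defect of such records. If the data cover only an optimal policy, a pessimistic learner avoids the poorly covered states, which it recognizes by counting visits. It is natural to hope that confounding can be handled likewise, by assuming identification only where the optimal policy goes. We show that this is possible but polynomially more expensive.

### 1.1. Brief Problem Statement and Challenges

Fu et al. (2022) let a human, Alice, and a machine, Bob, alternate moves toward a common goal. The previous action serves as an instrumental variable (IV). It may affect the next state directly and may interact with the current action. Orthogonality conditions replace the exclusion restriction. Their regret bound is $O_p(H^2n^{-\alpha/(2\alpha+2\varsigma+d)})$, for smoothness $\alpha$, ill-posedness $\varsigma$ and dimension $d$. They describe its coverage condition as requiring a unique solution only under the optimal pair.

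Two challenges arise in finding the limits of such a guarantee. First, their three moment equations have rank at most two (Section 3), so we must establish what the orthogonality conditions identify. Second, the answer depends on whether several transition laws have overlapping supports. Visit counts do not reveal such overlaps.

### 1.2. Main Results and Contributions

Let $r=K^2-K+1$, so that $r=3$ for binary actions. Up to logarithmic factors and truncation at $H$, we obtain the following minimax regrets.

| What is assumed | Minimax regret |
|---|---|
| Every state is identified | $\sqrt{H^3CS/n}$ |
| The states visited by an optimal pair are identified | $\sqrt{H^3CS/n}+H^2CS^{2-1/r}/n$ |
| An optimal pair's value equals its sharp lower bound | $\sqrt{H^3CS^2/n}$ |

**Main Contributions.** First, we characterize the identified set for any number of actions and give a support criterion for point identification (Theorem 1, Corollary 1). Second, we prove the lower bounds in the table (Theorem 2). They hold with known rewards and known marginal action probabilities, and with confounding only at Bob's moves. Third, we give matching upper bounds (Theorem 3). The first row is the familiar unconfounded rate. To our knowledge, the other two are new.

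**Related Work.** Identification with invalid IVs through heteroscedasticity is developed by Lewbel (2012) and Tchetgen Tchetgen et al. (2021). Fu et al. (2022) add the interaction term and the game. Sharp IV bounds go back to Manski (1990), and recent versions use sensitivity parameters chosen by the analyst (Diegert et al. 2026, Olivas-Martinez and Tchetgen Tchetgen 2026). Kausik et al. (2022) and Bruns-Smith and Zhou (2023) study sensitivity models in RL. Our identified set involves no such parameter.

Without confounding, the rate $\sqrt{H^3CS/n}$ is optimal under single-policy coverage (Li et al. 2024). Robust RL with total variation or $\chi^2$ uncertainty sets also has sample complexity linear in $S$ (Shi et al. 2023). Quadratic dependence is known for reward-free exploration, where the learner must serve every reward function (Jin et al. 2020). Here it arises for a single known reward.

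Our proofs borrow several tools. Collision arguments come from distribution testing (Batu et al. 2013, Valiant 2011). Moment matching comes from the estimation of nonsmooth functionals (Lepski et al. 1999, Cai and Low 2011), and our third lower bound is closest to that for the $L_1$ distance (Jiao et al. 2018). We also use the subsampling device of Li et al. (2024), the total variance argument of Azar et al. (2013), and a version of the robust coverage condition of Shi and Chi (2022).

Section 2 states the model, and Section 3 derives the identified set. Sections 4 and 5 give the lower bounds, and Section 6 gives the upper bounds. Section 7 concludes. The remaining proofs are in the appendices.

**Notations.** We write $[L]=\{1,\dots,L\}$ and $\delta_y$ for a unit mass at $y$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $K$ and the margin $c_0$ below. Numbered statements of Fu et al. refer to arXiv:2212.12167.

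## 2. Problem Formulation

The game has $H$ rounds, that is, $T=2H$ turns. Alice moves on odd turns and Bob on even turns, each choosing from $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$. At turn $t$, the state $X_t$ lies in a set of size $S$, and $Z_t$ is the previous action. Private information $V_t$ is drawn afresh from a law depending only on $(t,X_t)$. The mover picks $A_t$, and the team earns a known reward $R_t(X_t,Z_t,A_t)\in[0,1]$. Then $X_{t+1}\sim P_t(\cdot\mid X_t,Z_t,A_t,V_t)$ and $Z_{t+1}=A_t$.

Fu et al. also give Alice a recorded private variable. We take it to be constant, which only strengthens the lower bounds.

### 2.1. Value Functions

A policy pair $\pi$ draws $A_t$ from $\pi_t(\cdot\mid X_t,Z_t)$. Its value $J(\pi)$ is the expected total reward when $(X_1,Z_1)$ has a known law $\nu$. The value depends on the dynamics only through the kernels $P_t$ averaged over $V_t$. We write $J_P(\pi)$ to display this dependence. The regret of $\hat\pi$ is
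$$\mathsf{Gap}(\hat\pi)=\max_\pi J(\pi)-J(\hat\pi).$$

### 2.2. Data Collection Process

The data are $n$ independent trajectories of states and actions. They start from a law $\nu^b$ and follow a behavior policy $b_t(\cdot\mid X_t,Z_t,V_t)$. Fix $(t,x)$ and drop it from the notation. We call a pair $(z,a)$ a *cell*. Averaging over $V$, define
$$b(a|z)=\mathbb E\,b(a|z,V),\qquad P(y|z,a)=\mathbb E\,P(y|z,a,V),$$
$$q(a,y|z)=\mathbb E\big[b(a|z,V)P(y|z,a,V)\big],\qquad \mu(y|z,a)=q(a,y|z)/b(a|z).$$
Thus $q$ is the observed law, and $\mu$ is the kernel obtained by ignoring the confounding. For a cell $j=(z,a)$ we abbreviate these as $b_j,P_j,q_j,\mu_j$.

**Assumption 1.** The following hold at every $(t,x)$.

(a) All $b(a|z)\ge c_0>0$. Each $a$ has a value $z_a$ such that $b(a|z)\ge b(a|z_a)+c_0$ for all $z\ne z_a$.

(b) The covariance $\mathrm{Cov}\big(b(a'|z',V),P(y|z,a,V)\big)$ does not depend on $(z',z,a)$. We denote it by $\kappa(a',y)$.

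For $K=2$, part (a) is positivity and IV relevance with a margin. Part (b) is then equivalent to the seven orthogonality conditions in Assumption 2(c) of Fu et al., imposed for every function of the next state. IV independence holds by construction.

Their Assumption 1(e) normalizes the rewards, which are known here. We omit their Assumption 1(f). It asks every function of the next state to have mean zero in cell $(0,0)$, which fails for the constant function $1$. One could instead assume that the kernel of that cell is known. That would give a different, fully identified binary model.

### 2.3. Identification and Coverage

A kernel is *compatible* with $q$ if the two arise from one game satisfying Assumption 1. The set $\mathcal P(q)$ of compatible kernel families is a product over $(t,x)$. We call $(t,x)$ *identified* if all compatible kernels agree there. The sharp lower bound on a value is
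$$\underline J(\pi)=\min_{P'\in\mathcal P(q)}J_{P'}(\pi).$$

Let $d_t(x)=\min_z\mathbb P^{\rm data}(X_t=x,Z_t=z)$. We call $\pi$ *covered* if
$$\mathbb P_{P',\pi}(X_t=x)\le C\,d_t(x)\qquad\text{for all }t\le T,\ x,\ P'\in\mathcal P(q).$$
Consider games that satisfy Assumption 1 and have a covered optimal pair $\pi^*$. Such a game belongs to

- $\mathcal M_{\rm all}$ if every $(t,x)$ is identified;
- $\mathcal M_{\rm opt}$ if every $(t,x)$ that $\pi^*$ reaches is identified;
- $\mathcal M_{\rm val}$ if $\underline J(\pi^*)=J(\pi^*)$.

Then $\mathcal M_{\rm all}\subseteq\mathcal M_{\rm opt}\subseteq\mathcal M_{\rm val}$. We study $\mathfrak R(\mathcal M)=\inf_{\hat\pi}\sup_{\mathcal M}\mathbb E\,\mathsf{Gap}(\hat\pi)$, where the learner may randomize.

## 3. Identification Results under Invalid Instruments: A Detour

We first explain why the existing equations do not suffice. For a binary instrument $B$ with mean $e$, we have $B(B-e)=(1-e)B$. Hence
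$$\mathrm{Cov}(B(B-e),W)=(1-e)\,\mathbb E[(B-e)W]$$
for every $W$, and the same holds given the state. The identity in Lemma 5 of Fu et al. is therefore $1-e$ times the identity in their Lemma 3. Their Theorem 1, as printed, repeats its second equation instead. In either form, the system never has a unique solution.

The orthogonality conditions still carry information, in the form of inequalities. Fix $(t,x)$, and put $m_a=b(a|z_a)$ and $\rho=\sum_am_a<1$. For nonnegative vectors $g=(g_a)_{a\in\mathcal A}$ indexed by next states, define
$$\bar g=\frac1\rho\sum_am_ag_a,\qquad \ell_{(z,a)}(g)=m_ag_a+\big(b(a|z)-m_a\big)\bar g.$$
We call $g$ *feasible* if all $g_a$ have the same total mass $\tau$ and $\ell_j(g)\le q_j$ pointwise for every cell $j$.

**Theorem 1.** Suppose $q$ satisfies Assumption 1(a). A kernel $P$ is compatible with $q$ if and only if, for some feasible $g$ and all cells $j=(z,a)$,
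$$P_j=\mu_j-\frac{m_a}{b_j}(g_a-\bar g)=\bar g+\frac{q_j-\ell_j(g)}{b_j}.\tag{1}$$
One can always choose $g$ with $\min_ag_a(y)=0$ for every $y$.

*Proof.* See Appendix A.

The choice $g=0$ shows that $\mu$ is always compatible. So the instrument can certify that $\mu$ is correct, but it can never refute $\mu$.

To see when it certifies, write $\ell_j(g)=\sum_aw_{j,a}g_a$, where
$$w_{(z,a'),a}=m_a\Big(\mathbf 1\{a=a'\}+\frac{b(a'|z)-m_{a'}}{\rho}\Big).$$
These weights satisfy $\sum_aw_{j,a}=b_j$. Define
$$W_a=\{(z,a'):z\ne z_{a'}\}\cup\{(z_a,a)\},\qquad |W_a|=r.$$
Then $w_{j,a}\ge c_0^2$ for $j\in W_a$, and $w_{j,a}=0$ otherwise. Call $y$ a *witness* for $a$ if $q_j(y)>0$ for all $j\in W_a$. A *witness tuple* consists of one witness $y_a$ for each action $a$, with the $y_a$ not all equal.

**Corollary 1.** The pair $(t,x)$ is identified if and only if it has no witness tuple. In that case $P=\mu$.

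*Proof.* Suppose $P\ne\mu$ is compatible. Represent it with $\min_ag_a=0$, and note that $\tau>0$. Any points $y_a\in\operatorname{supp}g_a$ are witnesses, and they cannot all be equal. Conversely, given a witness tuple, $g_a=\epsilon\delta_{y_a}$ is feasible for small $\epsilon>0$ and gives $P\ne\mu$. ∎

With binary actions, identification thus turns on next states that three cells can all reach. This is the source of the exponent $5/3$.

## 4. Warm-up: A Single Confounded Move

### 4.1. Construction

In all lower bounds we take $m=1/(2K-1)$ and assume $c_0\le m$. We set $b(a|z)=m$ if $a=z$, and $b(a|z)=2m$ otherwise. Then $z_a=a$ and $\bar g=K^{-1}\sum_ag_a$. Put $\omega_j=w_{j,1}/b_j$. It lies in $(0,1]$ for $j\in W_1$, and $\omega_{(1,1)}=1$.

A move either returns to a state $x$ or *exits* to the pool $\mathcal Y=[L]\cup\{y_0\}$. Exiting will be desirable. Fix $p\le1/8$. The parameters of the move are $s\in[3p,4p]$ and numbers $\xi_j(y)\in[0,1]$ for $j\in W_1$ and $y\in[L]$. Its observed law is as follows.

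- For $j\in W_1$ and $y\in[L]$, we set $\mu_j(y)=\omega_j\xi_j(y)p/L$.
- Cell $(1,1)$ also goes to $y_0$, so that its total exit probability is $s$.
- All remaining mass, in every cell, goes to $x$.

The true kernel is given by (1) with
$$g_1(y)=\frac pL\min_{j\in W_1}\xi_j(y)\ \ (y\in[L]),\qquad \tau=\sum_{y\in[L]}g_1(y),\qquad g_a=\tau\delta_x\ \ (a\ne1),$$
and $g_1=0$ off $[L]$. This $g$ is feasible. On $[L]$ this follows from the definition of $\omega_j$. At $x$ it follows from $\tau\le p\le\mu_j(x)$.

By (1), the true exit probability of cell $(1,1)$ is
$$\varphi=s-(1-1/K)\tau\in[2p,4p].$$
We call $\varphi$ the *quality* of the move. Every other cell exits with probability at most $p+\tau/K\le2p$, so cell $(1,1)$ is best.

Any feasible $g'$ satisfies $g_1'\le g_1$ on $\mathcal Y$, and $g'_a=0$ on $\mathcal Y$ for $a\ne1$. Every compatible $P'$ is therefore supported on $\mathcal Y\cup\{x\}$ and satisfies
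$$P'_{(1,1)}(\mathcal Y)\ge\varphi,\qquad P'_j(y)\le2p/L\quad\text{for all cells }j\text{ and }y\in[L].\tag{2}$$

### 4.2. Theoretical Results

Two priors $\Lambda_0,\Lambda_1$ on $(s,\xi)$ are *$(N,\gamma)$-confusable* if both of the following hold.

- For some $\varphi_0$, we have $\Lambda_0(\varphi\ge\varphi_0+\gamma)\ge15/16$ and $\Lambda_1(\varphi\le\varphi_0)\ge15/16$.
- Draw the parameters from a prior, and then take $\lfloor N\rfloor$ samples from each $\mu_j$. The two resulting laws of the samples are within total variation $1/8$.

**Proposition 1.** Let $N>0$, $0<p_0\le1/8$ and $L\ge L_0(K)$. In each case below, there are $(N,\gamma)$-confusable priors for some $p\le p_0$.

(a) $\gamma\gtrsim\min\{p_0,\sqrt{p_0/N}\}$, and all moves in both supports are identified.

(b) $\gamma\gtrsim\min\{p_0,L^{1-1/r}/N\}$. Every move in the support of $\Lambda_0$ is identified, and its quality is at least that of every move in the support of $\Lambda_1$.

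(c) $\gamma\gtrsim\min\{p_0/\log L,\sqrt{p_0L/(N\log L)}\}$.

*Proof.* See Appendix B.1.

In case (a), the learner cannot estimate a mean. In case (b), it cannot tell whether $r$ laws overlap in the pool. In case (c), it cannot measure the size of the overlap.

## 5. Lower Bounds for Multi-Stage Game

### 5.1. Construction

The states are the pool $\mathcal Y$ and $I$ chains. Chain $i$ has a root $x_i$ and two branches $x_{i,0},x_{i,1}$. Let $B=\lfloor H/4\rfloor$ and $p\le p_0=1/(8B)$. For $k\in[B]$, block $k$ consists of four turns.

1. At turn $4k-3$, Alice moves from $x_i$ to $x_{i,0}$ if $a=z$, and to $x_{i,1}$ otherwise.
2. At turns $4k-2$ and $4k-1$, the state does not change. The team can therefore select any cell at the next turn.
3. At turn $4k$, Bob makes a move from Section 4 with return state $x_i$. Each branch has its own parameters in each block.

In all other situations the state stays fixed. The reward is $\mathbf 1\{x\in\mathcal Y,\ t>H\}$. Private information matters only in step 3.

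Let $C\ge C_0=4/m^3$ and $u=2/(Cm^3)\le1/2$. The law $\nu^b$ spreads mass $u$ evenly over the roots, puts $(1-u)/2$ on $y_0$, and spreads the rest evenly over $[L]$. The law $\nu$ is the same with $1/2$ in place of $u$. Under both, $Z_1$ is uniform and independent of $X_1$. The two laws coincide when $C=C_0$.

### 5.2. Theoretical Results

**Theorem 2.** Let $c_0\le1/(2K-1)$, $H\ge4$, $S\ge S_0(K)$ and $C\ge C_0$. For every $n\ge1$,
$$\mathfrak R(\mathcal M_{\rm all})\gtrsim\min\Big\{H,\sqrt{\frac{H^3CS}n}\Big\},$$
$$\mathfrak R(\mathcal M_{\rm opt})\gtrsim\min\Big\{H,\sqrt{\frac{H^3CS}n}+\frac{H^2CS^{2-1/r}}n\Big\},$$
$$\mathfrak R(\mathcal M_{\rm val})\gtrsim\min\Big\{\frac H{\log S},\sqrt{\frac{H^3CS^2}{n\log S}}\Big\}.$$

*Proof.* We use two lemmas, proved in Appendices B.2 and B.3.

**Lemma 1.** In any game of Section 5.1, let $\pi^*$ always select a branch of highest quality and then play cell $(1,1)$. Then $\pi^*$ is optimal and covered, and $\underline J(\pi^*)=J(\pi^*)$. Every $(t,x)$ outside step 3 is identified.

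**Lemma 2.** Let $\Lambda_0,\Lambda_1$ be $(N,\gamma)$-confusable with $N=8nu/I$. Independently for each $(i,k)$, assign the two priors to the two branches in uniformly random order, and draw the parameters independently. Averaged over these games, every learner has $\mathbb E\,\mathsf{Gap}\gtrsim H^2\gamma$.

Take $I=L=\lfloor(S-1)/4\rfloor$, and pad the state space with unreachable states. Then $N\asymp n/(CS)$ and $p_0\asymp1/H$. By Lemma 1, the three cases of Proposition 1 give games in $\mathcal M_{\rm all}$, $\mathcal M_{\rm opt}$ and $\mathcal M_{\rm val}$, respectively. In case (b) we let $\pi^*$ choose the $\Lambda_0$ branch. Lemma 2 gives the three terms, and the inclusion $\mathcal M_{\rm all}\subseteq\mathcal M_{\rm opt}$ completes the second bound. ∎

The number of chains and the size of the pool can also be varied separately.

**Corollary 2.** Let $c_0\le 1/(2K-1)$. For every $H\ge4$ and $n$, there is a family of games in $\mathcal M_{\rm opt}$, on a common finite state space and with $C=C_0$ and $\nu=\nu^b$, that has two properties.

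- The states fall into four known classes, and the action-value functions of every policy pair depend on the state only through its class.
- Every learner has $\mathbb E\,\mathsf{Gap}\gtrsim H$ on some member.

*Proof.* Use case (b) with $I=1$, and take $L$ so large that $\gamma\gtrsim p_0$. The classes are the root, the two branches and the pool. ∎

Place the pool in an interval and the other three states at isolated points. Every action-value function is then locally constant in the state. So no degree of smoothness gives a uniform rate, even with a covered and identified optimal pair. This does not contradict Theorem 4 of Fu et al., which uses their Assumption 1(f) and assumes a consistent estimator. It shows that identification along the optimal pair cannot replace those hypotheses in a uniform guarantee.

## 6. Pessimistic Policy Learning Methods

### 6.1. Construction of the Estimators

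Put $\iota=10\log(2KSTn)$, and let $c_1,c_2$ be sufficiently large constants. Split the trajectories into two equal halves. Let $N'_t(x,z)$ count the visits in the first half. Set $N=N_t(x)=\lfloor\min_zN'_t(x,z)/4\rfloor$, and reset it to zero if it is below $c_1\iota$.

For each $z$, use the first $N$ visits to $(t,x,z)$ in the second half to form $\hat q$, $\hat b$, $\hat\mu$ and $\hat z_a=\arg\min_z\hat b(a|z)$. If there are too few visits, output any policy pair.

**Screening for witnesses.** Flag $(t,x)$ if $N=0$ or if $\hat q$ has a witness tuple. Start from $\hat v_{T+1}=0$, and set $\hat v_t=0$ at flagged states. Elsewhere, let
$$\hat Q_t(x,z,a)=R_t(x,z,a)+\hat\mu_{(z,a)}\hat v_{t+1}(\cdot,a)-c_2\Big(\sqrt{\frac{\iota\hat\sigma^2}N}+\frac{T\iota^2S^{1-1/r}}N\Big),\tag{3}$$
where $\hat\sigma^2$ is the variance of $\hat v_{t+1}(\cdot,a)$ under $\hat\mu_{(z,a)}$. Set $\hat v_t=\max\{0,\max_a\hat Q_t\}$. The pair $\hat\pi^{\rm scr}$ is greedy at unflagged states and arbitrary elsewhere. It is computable in polynomial time.

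**Pessimism over identified sets.** For nonnegative vectors, put $\Delta(f,f')=\sum(f-f')^2/(f+f')$, with $0/0=0$. Let $\mathcal Q$ contain the families $q'$ that satisfy Assumption 1(a) and, wherever $N>0$, have minimizers $\hat z_a$ and satisfy
$$\Delta(q',\hat q)\le6K^2S\iota/N.$$
Here the sum runs over $(z,a,y)$. Define
$$\hat\pi^{\rm pes}\in\arg\max_\pi\ \inf_{q'\in\mathcal Q}\ \min_{P'\in\mathcal P(q')}J_{P'}(\pi).$$
We make no claim about the cost of this optimization.

### 6.2. Theoretical Results

**Theorem 3.** Suppose Assumption 1 holds.

(a) On $\mathcal M_{\rm opt}$,
$$\mathbb E\,\mathsf{Gap}(\hat\pi^{\rm scr})\lesssim\sqrt{\frac{H^3CS\iota}n}+\frac{H^2CS^{2-1/r}\iota^2}n.$$
On $\mathcal M_{\rm all}$, replacing $\iota^2S^{1-1/r}$ by $\iota$ in (3) removes the second term.

(b) In every game and for every covered $\pi$,
$$\mathbb E\,\underline J(\hat\pi^{\rm pes})\ge\underline J(\pi)-O\Big(\sqrt{\frac{H^3CS^2\iota}n}\Big).$$
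In particular, $\mathfrak R(\mathcal M_{\rm val})\lesssim\sqrt{H^3CS^2\iota/n}$.

The proof, in Appendix C, rests on two properties of the identified set. The first is that substantial confounding leaves a witness tuple in the sample.

**Lemma 3.** Let $g$ be feasible with $\min_ag_a=0$ and mass $\tau\ge4c_0^{-2}\iota^2S^{1-1/r}/N$, where $N\ge6\iota$. Take $N$ independent samples from each $q(\cdot,\cdot|z)$. With probability $1-O(e^{-\iota})$, their empirical law has a witness tuple for the sets $W_a$.

The second is that the identified set is stable under perturbations of $q$.

**Lemma 4.** Let $q,q'$ satisfy Assumption 1(a) with the same minimizers $z_a$. For every $P'$ compatible with $q'$, some $P''$ compatible with $q$ satisfies $\Delta(P''_j,P'_j)\lesssim\Delta(q,q')$ for all cells $j$.

Theorems 2 and 3 prove the table in Section 1.2. They also settle the problem of maximizing $\underline J$ when nothing is assumed identified and a maximizer is covered. Part (b) is the upper bound. The lower bound follows because $\max_\pi\underline J(\pi)-\underline J(\hat\pi)\ge\mathsf{Gap}(\hat\pi)$ on $\mathcal M_{\rm val}$.

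## 7. Conclusion

In the turn-based game with private information, the partner's previous action bounds the confounding by an overlap of observed transition laws. With binary actions, and up to logarithmic factors, the number of trajectories needed grows like $S$ when identification is known everywhere. It grows like $S^{5/3}$ when the overlap must be detected, and like $S^2$ when it must be measured. For continuous states, a uniform guarantee therefore needs more than smooth action-value functions. The exact rates under smoothness of the transition densities in the next state remain open.

## Appendix A. Proof of Identification Results

**Necessity in Theorem 1.** Probabilities sum to one for each value of $V$, so $\sum_a\kappa(a,y)=0$ and $\sum_y\kappa(a,y)=0$. By the definition of covariance, $q_j=b_jP_j+\kappa(a,\cdot)$ for $j=(z,a)$. Put
$$h(y)=\max_a\frac{-\kappa(a,y)}{m_a},\qquad g_a=h+\frac{\kappa(a,\cdot)}{m_a}.$$
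The $g_a$ are nonnegative, have equal mass, and satisfy $\min_ag_a=0$ and $\bar g=h$. This gives (1). For every action $a'$ and cell $j=(z,a)$,
$$0\le\mathbb E\big[b(a'|z_{a'},V)P(y|z,a,V)\big]=m_{a'}P_j(y)+\kappa(a',y).$$
Hence $P_j\ge\bar g$. By (1), this is the inequality $\ell_j(g)\le q_j$.

**Sufficiency.** Let $g$ be feasible, and define $P$ by (1). Each $P_j$ is a probability vector with $P_j\ge\bar g$. Let $V$ take values in $\mathcal A\cup\{*\}$ as follows.

- With probability $m_{a'}$, set $V=a'$. The behavior policy then plays $a'$, and cell $j$ has kernel $P_j-\bar g+g_{a'}$.
- With probability $1-\rho$, set $V=*$. The behavior policy then plays $a$ with probability $(b(a|z)-m_a)/(1-\rho)$, and cell $j$ has kernel $P_j$.

The averages over $V$ are $b$ and $P$. The covariance in Assumption 1(b) equals $m_{a'}(g_{a'}-\bar g)(y)$, whatever $z'$ and $j$ are. The observed law is therefore $b_jP_j+m_a(g_a-\bar g)=q_j$. ∎

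## Appendix B. Proofs of the Lower Bounds

### B.1. Proof of Proposition 1

**Case (a).** Take $p=p_0$, $\xi=0$ and $\gamma=\frac18\min\{p,\sqrt{p/N}\}$. Let $s=3p+\gamma$ under $\Lambda_0$, and $s=3p$ under $\Lambda_1$. The only witness is $x$, so both moves are identified, and $\varphi=s$. The Kullback–Leibler divergence between the samples is at most $N\gamma^2/(3p(1-3p))\le1/64$. Pinsker's inequality completes the case.

**A representation for the other cases.** Fix $s=3p$. A sample from a cell $j\in W_1$ can be generated as follows. With probability $p$, it *probes* a uniform $y\in[L]$ and tosses a coin with success probability $\omega_j\xi_j(y)$. A success yields $y$. A failure yields $y_0$ if $j=(1,1)$, and $x$ otherwise. Without a probe, the outcome follows a law that does not involve $\xi$.

Cells outside $W_1$ carry no information. Revealing the probe locations and the coins can only increase total variation.

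**Case (b).** Take $p=\min\{p_0,L^{1-1/r}/(2N)\}$. Draw the vectors $\xi(y)\in\{0,1\}^{W_1}$ independently. Under $\Lambda_0$ they are uniform among vectors with an odd number of zeros. Under $\Lambda_1$ they are uniform among vectors with an even number of zeros.

Under $\Lambda_0$, the pool contains no witness. The move is identified and has $\varphi=3p$, the largest value possible when $s=3p$. Under $\Lambda_1$, we have $L\tau/p\sim\mathrm{Bin}(L,2^{1-r})$. For large $L$, this gives $\tau\ge2^{-r}p$ with probability at least $15/16$. So we may take $\gamma=2^{-r-1}p$.

Any $r-1$ coordinates of $\xi(y)$ are independent fair bits under both priors. Given the probe locations, the coins thus have the same law unless some $y$ is probed from all $r$ cells. That event has probability at most $L(Np/L)^r\le2^{-r}\le1/8$.

**Case (c).** We use Lemma 1 of Cai and Low (2011), with Bernstein's estimate quoted there. For every even $D>0$, there are two symmetric probability measures on $[-1,1]$ whose moments agree through order $D$ and whose means of $|\zeta|$ differ by at least $c/D$. Here $c>0$ is an absolute constant.

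Let $D$ be the least even integer with $2^D\ge8L$. Put
$$p=p_0,\qquad\lambda=Np/L,\qquad\eta^2=\min\{1,D/(4e\lambda)\}.$$
Set $\xi_{(1,1)}(y)=(1+\eta\zeta_y)/2$, and set all other $\xi_j(y)=1/2$. The $\zeta_y$ are independent draws from one of the two measures, and $\Lambda_0$ uses the one with the larger mean of $|\zeta|$. Then
$$\tau=\frac p2\Big(1-\frac\eta L\sum_y\max\{-\zeta_y,0\}\Big).$$
By symmetry, the two means of $\max\{-\zeta,0\}$ differ by at least $c/(2D)$. Since $L/D^2\to\infty$, Chebyshev's inequality gives the required separation for large $L$, with $\gamma\gtrsim p\eta/D$. This is the claimed size.

Suppose $y$ is probed $k$ times from cell $(1,1)$. Code the coins as signs $\epsilon_1,\dots,\epsilon_k$. Their density relative to fair signs is $\mathbb E\prod_l(1+\eta\zeta\epsilon_l)$. By Parseval's identity and the matching moments, the total variation $\mathrm{TV}_k$ between the two laws satisfies
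$$\mathrm{TV}_k^2\le\sum_{l>D}\binom kl\eta^{2l}.$$
The count $k$ is binomial with mean at most $\lambda$, so $\mathbb E\binom kl\le\lambda^l/l!$. Therefore
$$\mathbb E\,\mathrm{TV}_k^2\le\sum_{l>D}(e\lambda\eta^2/l)^l\le4^{-D}.$$
Given the probe locations, the coins at different $y$ are independent. The total variation is thus at most $L2^{-D}\le1/8$. ∎

### B.2. Proof of Lemma 1

A state that stays fixed has only itself as a witness. In step 1 there is no witness, because each $W_a$ contains both a diagonal and an off-diagonal cell, and these lead to different branches. Corollary 1 gives identification outside step 3.

The value is $H$ times the probability of ending in the pool. Maximizing each exit probability is therefore optimal. By (2), no compatible kernel lowers an exit probability of $\pi^*$. Hence $\underline J(\pi^*)=J(\pi^*)$.

We now check coverage. All observed and true exit probabilities are at most $4p$. So a trajectory stays in its chain through all blocks with probability at least $1-4pB\ge1/2$. Every action has behavior probability at least $m$.

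It follows that each pair $(x_i,z)$ has data probability at least $um/(4I)$ at the start of a block and after the last block. One turn into a block, each pair of a branch and a previous action has probability at least $um^2/(4I)$. At the next two turns, it has probability at least $um^3/(4I)$. Under $\nu$ and any compatible kernel, chain $i$ has mass at most $1/(2I)$. The coverage ratio is thus at most $2/(um^3)=C$.

Pool states are absorbing, so $d_t(y)\ge m/(4L)$ for $y\in[L]$, and $d_t(y_0)\ge m/4$. By (2), a policy occupies $y\in[L]$ with probability at most $1/(4L)+2pB/L\le1/(2L)$. The ratio on the pool is at most $4/m\le C$. ∎

### B.3. Proof of Lemma 2

Let $\psi_{ik}$ be the expected loss in quality from the branch that $\hat\pi$ selects, given that it is at $x_i$ when block $k$ starts. It is there with probability at least $1/(4I)$.

Under optimal continuation, exiting now is worth at least $H/2$ more than returning to the root, since a later exit has probability at most $1/2$. The regret is the expected sum, along $\hat\pi$, of the nonnegative losses in optimal action value. Keeping only the losses in step 1 gives
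$$\mathsf{Gap}(\hat\pi)\ge\frac H{8I}\sum_{i,k}\psi_{ik}.\tag{4}$$

Fix $(i,k)$, and reveal all parameters except those of its two branches. The data can be generated from lists of samples from the cells of these two moves, together with randomness independent of their parameters. By Markov's inequality, at most $N$ trajectories start in chain $i$ with probability at least $7/8$. On that event, at most $\lfloor N\rfloor$ entries of each list are read. The data laws under the two orders of the priors are therefore within total variation $1/8+2/8$.

The law of the branch selected at $(i,k)$ depends only on $\hat\pi$ and on the parameters of earlier blocks. That selection is thus a randomized test of the order. It picks the $\Lambda_1$ branch with probability at least $(1-3/8)/2=5/16$. Except with probability $2/16$, this branch has quality at least $\gamma$ below the other. Hence $\mathbb E\psi_{ik}\ge3\gamma/16$, and (4) gives $\mathbb E\,\mathsf{Gap}\gtrsim HB\gamma\gtrsim H^2\gamma$. ∎

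## Appendix C. Proofs of the Upper Bounds

### C.1. Proof of Lemma 3

For each $z$, read an independent $\mathrm{Poisson}(N/2)$ number of samples. All these numbers are at most $N$, except with probability $Ke^{-N/6}$. The counts of the triples $(z,a',y)$ are then independent Poisson variables.

Fix $a$. By feasibility, the count of $y$ in each cell of $W_a$ has mean at least $\lambda_y=Nc_0^2g_a(y)/2$. Moreover, $\sum_y\lambda_y\ge2\iota^2S^{1-1/r}$.

If some $\lambda_y\ge\iota$, then that $y$ is an empirical witness with probability at least $1-re^{-\iota}$. Otherwise, each $y$ is independently a witness with probability at least $(1-e^{-\lambda_y})^r\ge(\lambda_y/2\iota)^r$. By convexity,
$$\sum_y(\lambda_y/2\iota)^r\ge S^{1-r}\Big(\sum_y\lambda_y/2\iota\Big)^r\ge\iota.$$
In both cases, $\operatorname{supp}g_a$ contains an empirical witness $y_a$ with probability $1-O(e^{-\iota})$. Take a union bound over $a$. The $y_a$ are not all equal, because $\min_ag_a=0$. ∎

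### C.2. Proof of Lemma 4

Put $\delta^2=\Delta(q,q')\le2K$. By Cauchy–Schwarz, $|b_j-b'_j|\le\sqrt2\,\delta$. The weights $w$ and $w'$ vanish at the same entries and are otherwise at least $c_0^2$. Hence $w\le(1+c\delta)w'$ for a constant $c$.

Let $g'$ represent $P'$, and put $f=g'/(1+c\delta)$. With $\ell$ computed from $w$, we have $\ell_j(f)\le q'_j$. The $f_a$ have a common mass $\tau\le1$. We may assume $\tau>0$, since otherwise $g=0$ can be used in the last step. For vectors supported on $\operatorname{supp}f_a$, write $\|h\|_a^2=\sum_yh(y)^2/f_a(y)$.

*Restoring the inequalities.* Define pointwise
$$\theta_j=\min\{1,q_j/\ell_j(f)\},\qquad\tilde f_a=f_a\min_{j\in W_a}\theta_j,$$
with $\theta_j=1$ where $\ell_j(f)=0$. Then $\ell_j(\tilde f)\le\theta_j\ell_j(f)\le q_j$. For $j\in W_a$,
$$f_a(1-\theta_j)^2\le\frac{(\ell_j(f)-q_j)_+^2}{c_0^2\,\ell_j(f)}\le\frac{2(q'_j-q_j)^2}{c_0^2(q'_j+q_j)},$$
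because $s\mapsto(s-q_j)_+^2/s$ is nondecreasing. Summing gives $\|f_a-\tilde f_a\|_a\lesssim\delta$.

*Restoring equal masses.* Let $\tilde\tau$ be the least mass among the $\tilde f_a$. By Cauchy–Schwarz, $\tau-\tilde\tau\lesssim\delta\sqrt\tau$. Scale each $\tilde f_a$ down to mass $\tilde\tau$, and call the result $g_a$. Then $g$ is feasible for $q$, and
$$\|\tilde f_a-g_a\|_a\le(1-\tilde\tau/\tau)\sqrt\tau\lesssim\delta.$$
Also $\|g'_a-f_a\|_a\le c\delta$ and $f_a\le g'_a$. Together these give $\sum_y(g_a-g'_a)^2/g'_a\lesssim\delta^2$.

*Comparing the kernels.* Let $P''$ be the kernel that (1) assigns to $q$ and $g$. Pointwise,
$$|P''_j-P'_j|\lesssim|q_j-q'_j|+\sum_a|g_a-g'_a|+\delta\Big(q'_j+\sum_ag'_a\Big).$$
By the definition of the observed law, $P''_j\ge q_j$ and $P'_j\ge q'_j$. By (1), $P'_j\ge\bar g'\ge c_0g'_a$. Square the display, divide by $P''_j+P'_j$, and sum over $y$. Each term contributes $O(\delta^2)$. ∎

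### C.3. Propagation of Errors

**Lemma 5.** Fix a kernel family $P$ and a pair $\pi$. Let $v_t(x,z)\in[0,T]$, with $v_{T+1}=0$. Write $Pv_{t+1}$ and $\sigma_t^2$ for the mean and variance of $v_{t+1}(X_{t+1},a)$ given $(x,z,a)$. Suppose that, wherever $\pi$ goes,
$$v_t(x,z)\ge\sum_a\pi_t(a|x,z)\big(R_t+Pv_{t+1}-\beta_t\big),\qquad\beta_t=\sqrt{\epsilon_t(x)\sigma_t^2}+T\epsilon'_t(x),$$
with $\epsilon_t,\epsilon'_t\ge0$. Put $E=\sum_t\mathbb E_{P,\pi}\epsilon_t(X_t)$, and define $E'$ likewise. Then
$$J_P(\pi)-\mathbb E_\nu v_1\lesssim T(\sqrt E+E+E').$$

*Proof.* Let $G=\sum_t\mathbb E\beta_t$. Telescoping gives $J_P(\pi)-\mathbb Ev_1\le G$. Let $\bar v_t=\mathbb E[v_{t+1}\mid X_t,Z_t]$. The hypothesis implies $v_t-\bar v_t+\mathbb E[\beta_t\mid X_t,Z_t]\ge0$. Hence
$$\sum_t\mathbb E\sigma_t^2\le\sum_t\mathbb E[v_t^2-\bar v_t^2]\le2T\sum_t\mathbb E[v_t-\bar v_t+\beta_t]\le2T(T+G).$$
By Cauchy–Schwarz,
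$$G\le\sqrt{2T(T+G)E}+TE'\le T\sqrt{2E}+G/2+TE+TE'.$$
Rearranging proves the claim. ∎

### C.4. Proof of Theorem 3

We discard $O(TS^2)$ events, each of probability $O(e^{-\iota})$. They contribute $O(T/n)$ to the expected loss, which both bounds absorb.

**Sampling.** Put $e_t(x)=\iota/(nd_t(x))$. By Chernoff bounds, the second half contains the required visits, and $N_t(x)\ge nd_t(x)/32$ whenever $nd_t(x)\ge32c_1\iota$. At each $(t,x)$, therefore,
$$\text{either}\quad N>0\ \text{ and }\ \iota/N\lesssim e_t(x),\qquad\text{or}\quad e_t(x)\gtrsim1.\tag{5}$$
For a covered $\pi$ and any compatible kernel,
$$\sum_t\mathbb E_\pi e_t(X_t)\le TCS\iota/n.\tag{6}$$

The observed process is Markov with kernel $q$. So the second half can be generated from independent lists of samples from $q$, one for each $(t,x,z)$. Condition on the first half, and let the estimators read the first $N_t(x)$ entries of each list. This agrees with the actual procedure off the discarded events, and it makes different turns independent. By Hoeffding's inequality, $|\hat b-b|\le c_0/3$ wherever $N>0$. Hence $\hat z_a=z_a$, and every cell has at least $c_0N/2$ samples.

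**Part (a).** Empirical witnesses are true witnesses. By Corollary 1, an identified state with $N>0$ is never flagged. Represent the true kernel with $\min_ag_a=0$. By Lemma 3, every unflagged state has $\tau\lesssim\iota^2S^{1-1/r}/N$. By (1), $|(\mu_j-P_j)v|\le T\tau$ for all $v$ with values in $[0,T]$.

The function $\hat v_{t+1}$ is independent of the lists at turn $t$. Bernstein's inequality and its empirical version (Maurer and Pontil 2009) give
$$|(\hat\mu_j-\mu_j)\hat v_{t+1}|\lesssim\sqrt{\iota\hat\sigma^2/N}+T\iota/N,\qquad\hat\sigma^2\lesssim\mathrm{Var}_{\mu_j}(\hat v_{t+1})+T^2\iota/N.$$
For large $c_2$, it follows that $\hat Q_t\le R_t+P\hat v_{t+1}$ at every unflagged state. Rewards are nonnegative, so backward induction gives $\mathbb E_\nu\hat v_1\le J(\hat\pi^{\rm scr})$.

At states reached by $\pi^*$, we have $P=\mu$. In the first case of (5), such a state is unflagged. The same inequalities then verify the hypothesis of Lemma 5 for $\hat v$ and $\pi^*$, with $\epsilon_t=O(e_t)$ and $\epsilon'_t=O(\iota S^{1-1/r}e_t)$. In the second case, a large enough constant makes $\beta_t\ge T$, and the hypothesis holds trivially.

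Lemma 5 and (6) now give the bound. On $\mathcal M_{\rm all}$ we have $P=\mu$ everywhere, so the smaller penalty suffices and $\epsilon'_t=O(e_t)$. The terms linear in $E$ can then be dropped, since the regret never exceeds $T$.

**Part (b).** In each coordinate, Bernstein's inequality gives $|\hat q-q|\le\sqrt{2q\iota/N}+\iota/N$. Treating $q\ge\iota/N$ and $q<\iota/N$ separately, we get $(\hat q-q)^2/(\hat q+q)\le6\iota/N$. Hence $q\in\mathcal Q$.

The quantity $\Delta(f,f')$ is within a factor of two of $\sum(\sqrt f-\sqrt{f'})^2$. So $\Delta(q,q')\lesssim S\iota/N$ for all $q'\in\mathcal Q$, wherever $N>0$.

Fix $q'\in\mathcal Q$ and $P'\in\mathcal P(q')$. Apply Lemma 4 at each state with $N>0$, and use $\mu$ elsewhere. This gives $P''\in\mathcal P(q)$ with
$$\Delta_j:=\Delta(P''_j,P'_j)\lesssim Se_t(x).$$
In the second case of (5), this holds because $\Delta_j\le2$.

For $s,s'\ge0$, we have $s'\le2s+3(s-s')^2/(s+s')$. Centering $v$ at its $P''_j$-mean and applying Cauchy–Schwarz therefore gives
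$$|(P''_j-P'_j)v|\le\sqrt{3\Delta_j\,\mathrm{Var}_{P''_j}(v)}+\sqrt3\,T\Delta_j$$
for all $v$ with values in $[0,T]$.

Apply Lemma 5 under $P''$, taking $v_t$ to be the value functions of $\pi$ under $P'$. By (6), $E,E'\lesssim TCS^2\iota/n$. Since values lie in $[0,T]$,
$$J_{P'}(\pi)\ge J_{P''}(\pi)-O\big(\sqrt{H^3CS^2\iota/n}\big)\ge\underline J(\pi)-O\big(\sqrt{H^3CS^2\iota/n}\big).$$
This bounds the pessimistic objective at $\pi$ from below. The objective at $\hat\pi^{\rm pes}$ is at least as large. It is also at most $\underline J(\hat\pi^{\rm pes})$, because $q\in\mathcal Q$. ∎

## References

Azar, M. G., Munos, R. and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM* 60.

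Bruns-Smith, D. and Zhou, A. (2023). Confounding-robust fitted-Q-iteration under observed Markovian marginals. arXiv:2302.00662.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Diegert, P., Masten, M. A. and Poirier, A. (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.

Fu, Z., Qi, Z., Yang, Z., Wang, Z. and Wang, L. (2022). Offline reinforcement learning for human-guided human-machine interaction with private information. arXiv:2212.12167.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64.

Jin, C., Krishnamurthy, A., Simchowitz, M. and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.

Kausik, C., Lu, Y., Tan, K., Makar, M., Wang, Y. and Tewari, A. (2022). Offline policy evaluation and optimization under confounding. arXiv:2211.16583.

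Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30.

Li, G., Shi, L., Chen, Y., Chi, Y. and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics* 52.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Olivas-Martinez, A. and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

Shi, L. and Chi, Y. (2022). Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. arXiv:2208.05767.

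Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M. and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.

Tchetgen Tchetgen, E., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statistical Science* 36.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing* 40.
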